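\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hpi}{\widehat\pi}
\setlist{itemsep=3pt,topsep=5pt}
\title{Offline Policy Optimization\\When Only Greedy Policies Are Linearly Realizable}
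\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete trajectories with all-policy coverage permit polynomial offline policy optimization if every policy has a linear action-value function. We ask what happens if linearity is required only of the policies that are greedy for a linear score. These are the only policies that linear policy iteration evaluates or returns. The sample complexity becomes superpolynomial in the horizon $H$ but remains subexponential, and we determine its exponent. When the other parameters are polynomial in $H$, it is $\exp(\widetilde\Theta(H^{1/2}))$ for an unknown behavior policy and $\exp(\widetilde\Theta(H^{1/3}))$ when behavior probabilities are logged. One algorithm attains both bounds in time polynomial in its sample size and the number of actions. It transports nonnegative sample weights forward, and then corrects the remaining returns using the plausible coefficients of smallest weighted action range. The lower bounds use two actions, three features, and action gaps that do not depend on the state. Every softmax policy is realizable in these instances too, and the square-root bound holds at constant coverage and accuracy.
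\end{abstract}

\section{Introduction}
Policy iteration with linear features evaluates only policies that are greedy for some linear score. With fresh rollouts, its analysis needs linear action values for those policies and no others. The offline theory assumes much more. Zheng's algorithm~\cite{zheng} returns a greedy policy, but its regression targets are the values of a witness policy. The witness follows the behavior policy at some states and mixes extreme actions in state-dependent proportions at others. It is never computed, yet it is the reason that realizability is assumed for all policies. Zheng reduces the assumption from randomized to deterministic policies. Can it be reduced further, to the policies that the algorithm can output?

It cannot, and we determine the cost. The table gives the worst-case number of trajectories under all-policy coverage, with all other parameters polynomial in $H$. Under the weaker assumption, logging the behavior probabilities saves a superpolynomial factor but does not restore polynomial learning.

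\begin{center}
\begin{tabular}{lcc}
\toprule
Policies with linear action values & Unknown behavior & Logged probabilities\\
\midrule
All policies \cite{tkachuk2024,zheng} & $\operatorname{poly}(H)$ & $\operatorname{poly}(H)$\\
Greedy policies (this paper) & $\exp(\widetilde\Theta(H^{1/2}))$ & $\exp(\widetilde\Theta(H^{1/3}))$\\
\bottomrule
\end{tabular}
\end{center}

To fit a layer, our algorithm reweights the sample so that it imitates the current greedy policy over a long stretch of layers. After the stretch it uses the logged rewards with estimated advantage corrections. The weights can be exponentially large in the length of the stretch, and one would expect them to magnify the errors of the corrections by the same factor. We prevent this by choosing, within each later confidence set, the coefficient with the smallest weighted action range. The correction error is then bounded through a signed mixture of greedy-policy values. The optimal-control value of this mixture is linear, so the weights transport it accurately. Errors therefore grow by one polynomial factor per stretch.

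In the lower bounds, the actions appear to steer a scalar position, and the last reward is linear in that position with an unknown sign. The behavior policy drives the position so close to zero that the sign cannot be detected. A hidden state coordinate keeps every other policy covered, and intermediate rewards restore linearity without revealing the sign.

\paragraph{Related work.}
Weisz, Gy\"orgy, and Szepesv\'ari~\cite{weisz} use differences of policy values to show that functions dominated by the action range have linear backups. Their idea underlies the offline results of \cite{tkachuk2024,tkachuk2026}. It uses state-dependent mixtures, and our Lemma~\ref{lem:envelope} is a counterpart that uses greedy policies only. Zhao and Qin~\cite{zhao} evaluate a target policy assuming realizability for all state-dependent partial replacements of the behavior policy by the target. They note that with full behavior support this recovers all-policy realizability, up to the coefficient norm. Karimi and Tan~\cite{karimi} introduce realizability for greedy and softmax classes and prove computational hardness with separate policy and value features. Here the features coincide and the obstruction is statistical.

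Earlier offline lower bounds use data that are not trajectories~\cite{foster,wang}, realizability of a single evaluation policy~\cite{jia}, or optimal-value realizability with single-policy coverage~\cite{liu}. We take from \cite{foster,jia} the device of hiding a latent coordinate in a large state space, and from \cite{wang} the geometric decay of the signal across layers. Under our assumptions, the layerwise analysis of least-squares value iteration gives an upper bound exponential in $H$. We know of no better earlier bound.

Our backward pass follows policy search by dynamic programming~\cite{bagnell}. Forward moment matching of sample weights is used by Li and Jiang~\cite{li}. Advantage-corrected returns go back to Robins~\cite{robins} and also appear in \cite{zhao}. Minimizing a seminorm over a confidence set in order to constrain the error is in the spirit of the Dantzig selector~\cite{candes}.

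\section{Model and main results}
We use the model of \cite{zheng}. The Markov decision process has $H$ layers with measurable state spaces, a fixed initial distribution, a finite ordered action set $\cA$, and rewards in $[0,1]$. Policies are Markov and may be randomized. We write $Q_h^\pi$ for action values, $V^\pi$ for the expected return, $V^*=\sup_\pi V^\pi$, and $d_h^\pi$ for state-action occupancies. Expectations under a policy given a state-action pair are defined by starting the process at that pair.

The known features $\phi_h(s,a)\in\R^d$ are measurable and have norm at most one. For $v\in\R^d$ put
\[
q_{h,v}(s,a)=\phi_h(s,a)^\top v,\qquad
\Omega_{h,v}(s)=\max_a q_{h,v}(s,a)-\min_a q_{h,v}(s,a).
\]
The \emph{greedy rule} $g_{h,v}(s)$ is the first action maximizing $q_{h,v}(s,\cdot)$. A \emph{greedy policy} is a sequence $(g_{1,v_1},\ldots,g_{H,v_H})$.

\begin{assumption}[Greedy-policy linear realizability]\label{ass:greedy}
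There is a known $B\ge1$ such that every greedy policy $\pi$ has, at every layer, $Q_h^\pi=q_{h,\theta_h^\pi}$ for some $\norm{\theta_h^\pi}_2\le B$.
\end{assumption}

The learner receives independent complete trajectories $(S_h,A_h,R_h)_{h\le H}$ of a Markov behavior policy $b$, with occupancies $\mu_h=d_h^b$. We say that \emph{probabilities are logged} if the numbers $b_h(A_h\mid S_h)$ are recorded as well.

\begin{assumption}[All-policy coverage]\label{ass:cover}
There is a known $C\ge1$ such that $d_h^\pi\le C\mu_h$ for all policies $\pi$ and layers $h$.
\end{assumption}

For $u<t$ let $P^\pi_{u,t}F(s,a)=\E^\pi[F(S_t,A_t)\mid S_u=s,A_u=a]$. For a function $F$ on layer $t$, let $\norm F_\mu$ be its $L^2(\mu_t)$ norm.

\begin{lemma}[Consequences of coverage]\label{lem:cover}
For $\mu_h$-almost every state $s$, $b_h(a\mid s)\ge1/C$ for all $a$. Moreover, $\norm{P^\pi_{u,t}F}_\mu\le\sqrt C\norm F_\mu$ for every policy $\pi$.
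\end{lemma}
\begin{proof}
For the first claim, apply coverage to the policy that follows $b$ and then takes $a$ at layer $h$. For the second, apply Jensen's inequality, and then coverage to the policy that follows $b$ through layer $u$ and $\pi$ afterward.
\end{proof}

Below, $c_0,c_1,H_0$ are positive universal constants. Learners in the lower bounds may be randomized, may use unlimited computation, and may output any Markov policy.

\begin{theorem}[Unknown behavior policy]\label{thm:unknown}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let Assumptions~\ref{ass:greedy} and~\ref{ass:cover} hold, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm of Section~\ref{sec:alg} returns a greedy policy with $V^*-V^{\hpi}\le\eps$. It uses
\[
N\le(2CHd)^{c_1H^{1/2}}\,\eps^{-2}\log\frac{2B}{\eps\delta}
\]
trajectories and $\operatorname{poly}(N,|\cA|)$ arithmetic operations and feature evaluations.
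\item Let $H\ge H_0$. For every learner using at most $\exp(c_0H^{1/2})$ trajectories, there is a finite instance satisfying both assumptions, with $|\cA|=2$, $d=3$, $B=3H^2$, and $C=30$, on which
\[
\Pbb\{V^*-V^{\hpi}>10^{-3}\}\ge1/50.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Logged probabilities]\label{thm:known}
If probabilities are logged, both parts of Theorem~\ref{thm:unknown} hold with $H^{1/3}$ in place of $H^{1/2}$, and with $C=H^2$ in part~\textup{(b)}. The lower bound holds even if the learner knows the entire behavior policy.
\end{theorem}

Suppose $d,C,B,1/\eps,1/\delta$ are polynomially bounded in $H$ and large enough to include the hard instances. Then the theorems determine the logarithm of the minimax sample size up to a factor $O(\log H)$.

\section{Algorithm: forward weights and flat corrections}\label{sec:alg}
The algorithm has two integer parameters $k,\ell\in[1,H]$. A stretch consists of at most $\ell$ windows, each of length at most $k$. We use
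\begin{equation}\label{eq:kl}
(k,\ell)=(1,\lceil H^{1/2}\rceil)\ \text{ for Theorem~\ref{thm:unknown}},\qquad
k=\ell=\lceil H^{1/3}\rceil\ \text{ for Theorem~\ref{thm:known}}.
\end{equation}

\subsection{Parameters and data allocation}
Define a growth factor, a tolerance, confidence radii, and a block size by
\begin{gather}
\Gamma=110H\sqrt{Cd},\qquad
\tau=\frac{\eps}{6H\sqrt C\,\ell\,\Gamma^{1+\lfloor(H-1)/(k\ell)\rfloor}},\qquad
\beta_h=\ell\tau\,\Gamma^{1+\lfloor(H-h)/(k\ell)\rfloor},\label{eq:params}\\
n=\left\lceil\frac{32H^4C^{2k+\ell}}{\tau^2}
\left[d\log\Bigl(1+\frac{64BC^{k+\ell}}\tau\Bigr)+\log\frac{24H^2d}\delta\right]\right\rceil.\label{eq:n}
\end{gather}
Each layer receives its own block of $n$ trajectories, so $N=Hn$.

Within a block, we identify a function of a trajectory with the vector of its $n$ values. In particular, a function on layer $t$ is evaluated at $(S_t,A_t)$. Products and positive parts are coordinatewise, and
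\[
\ip xy=\frac1n\sum_{i=1}^nx_iy_i,\qquad \norm x_n^2=\ip xx.
\]

\subsection{One stage of the backward pass}
The stages are $h=H,\ldots,1$. When stage $h$ begins, each layer $t>h$ has a greedy rule $\hpi_t$ and a convex confidence set $\cC_t$. For a function $F$ on such a layer, put $\overline F=F(S_t,\hpi_t(S_t))$. Define
\[
m=\min\{h+k\ell,H\},\qquad J=\lceil(m-h)/k\rceil,\qquad t_j=\min\{h+jk,m\}\quad(0\le j\le J).
\]
The \emph{windows} are the pairs $(t_j,t_{j+1})$ with $j<J$. Within a window $(u,t)$ we use the importance ratios
\[
\rho_{u,i}=\prod_{u<i'\le i}\frac{\mathbf 1\{A_{i'}=\hpi_{i'}(S_{i'})\}}{b_{i'}(A_{i'}\mid S_{i'})}\qquad(u\le i<t).
\]
If $k=1$, every such product is empty, and no behavior probability is needed.

\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Choose probes.} Find a basis $(\psi_i)$ of $\{q_{h,v}:v\in\R^d\}\subseteq\R^n$ that is orthonormal for $\ip\cdot\cdot$. The probes are the at most $2d$ vectors $(\pm\psi_i)_+$. Run steps 2 and 3 for each probe $w_0$.

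\item \textbf{Transport the weights.} For $j=0,\ldots,J-1$, let $(u,t)=(t_j,t_{j+1})$. Let $\cT_t$ be the set of $v$ such that $\norm v_2\le2B$ and $|q_{t,v}|,|\overline{q_{t,v}}|\le H$ on all $n$ trajectories. Choose $w_{j+1}$ to minimize
\begin{equation}\label{eq:transport}
\max_{v\in\cT_t}\bigl\{\ip{w_j}{\rho_{u,t-1}\overline{q_{t,v}}}-\ip w{q_{t,v}}\bigr\}
\quad\text{over }w\ge0,\ \norm w_n\le C^{(j+1)/2}.
\end{equation}

\item \textbf{Correct with the flattest coefficients.} For each $t>m$, choose $\widetilde\theta_t$ to minimize $\ip{w_J}{\Omega_{t,v}}$ over $v\in\cC_t$. Set
\begin{equation}\label{eq:Y}
Y(w_0)=\sum_{j<J}\Bigl\langle w_j,\sum_{i=t_j}^{t_{j+1}-1}\rho_{t_j,i}R_i\Bigr\rangle
+\Bigl\langle w_J,\sum_{t\ge m}R_t+\sum_{t>m}\bigl(\overline{q_{t,\widetilde\theta_t}}-q_{t,\widetilde\theta_t}\bigr)\Bigr\rangle.
\end{equation}

\item \textbf{Fit the layer.} Put $\widehat q=\sum_i[Y((\psi_i)_+)-Y((-\psi_i)_+)]\psi_i$. Choose $\widehat\theta_h$ to minimize $\norm{q_{h,v}-\widehat q}_n$ over $\norm v_2\le B$. Set $\hpi_h=g_{h,\widehat\theta_h}$ and
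\[
\cC_h=\{v:\norm{v-\widehat\theta_h}_2\le2B,\ \norm{q_{h,v-\widehat\theta_h}}_n\le\beta_h\},
\]
where the empirical norm is that of the stage-$h$ block.
\end{enumerate}

Each minimization is convex. It is solved by a deterministic procedure that returns a feasible point within $\tau$ of the optimal value. The output is $\hpi=(\hpi_1,\ldots,\hpi_H)$.

\section{A linear envelope for the correction error}\label{sec:envelope}
Fix a greedy policy $\pi$ and a layer $t$, and write $\theta=\theta_t^\pi$. Using $v$ in place of $\theta$ in an advantage correction causes an error of at most $\Omega_{t,\theta-v}$. This function need not have a linear backup. We replace it by
\begin{equation}\label{eq:f}
f^{t,v}=\tfrac12\bigl(\Omega_{t,\theta}+\Omega_{t,\theta-v}-\Omega_{t,v}\bigr),
\end{equation}
which is the Gromov product of $0$ and $v$ at $\theta$ in the range seminorm. If the weighted range of $v$ is at most that of $\theta$, then the weighted mean of $\Omega_{t,\theta-v}$ is at most twice that of $f^{t,v}$. This is the purpose of step 3.

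\begin{lemma}[A signed mixture of greedy rules]\label{lem:mixture}
For every $v$, we have $0\le f^{t,v}\le\min\{H,\Omega_{t,\theta-v}\}$. There is a signed measure $\nu$ on $\R^d$, of total mass zero and total variation at most two, such that
\[
f^{t,v}(s)=\int Q_t^\pi\bigl(s,g_{t,x}(s)\bigr)\,\nu(dx)\qquad\text{for every }s.
\]
\end{lemma}
\begin{proof}
The bounds follow from the triangle inequality for the seminorm $x\mapsto\Omega_{t,x}(s)$ and from $\Omega_{t,\theta}\le H$.

Fix $s$ and put $M(x)=\max_aq_{t,x}(s,a)$, so that $\Omega_{t,x}(s)=M(x)+M(-x)$. The map $\lambda\mapsto M(x+\lambda\theta)$ is piecewise linear. Away from finitely many points, its derivative is $q_{t,\theta}(s,g_{t,x+\lambda\theta}(s))$. Hence
\[
I(x):=M(x+\theta)-M(x)=\int_0^1Q_t^\pi\bigl(s,g_{t,x+\lambda\theta}(s)\bigr)\,d\lambda.
\]
Expanding the definitions gives $\Omega_{t,\theta}(s)=I(0)-I(-\theta)$ and $\Omega_{t,\theta-v}(s)-\Omega_{t,v}(s)=I(-v)-I(v-\theta)$. Thus
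\[
f^{t,v}(s)=\tfrac12\bigl[I(0)-I(-\theta)+I(-v)-I(v-\theta)\bigr].
\]
Each of the four terms averages over a line segment that does not depend on $s$.
\end{proof}

\begin{lemma}[Linear envelope]\label{lem:envelope}
For $u<t$ define
\[
G_u^{t,v}(s,a)=\sup_p\E^p\bigl[f^{t,v}(S_t)\mid S_u=s,A_u=a\bigr],
\]
where the supremum is over all policies $p$. Under Assumption~\ref{ass:greedy}, $G_u^{t,v}$ is linear in $\phi_u$ with coefficient norm at most $2B$. It takes values in $[0,H]$, and one policy attains the supremum at all pairs.
\end{lemma}
\begin{proof}
First let $p$ be greedy. Let $p^x$ follow $p$ before layer $t$, use $g_{t,x}$ at layer $t$, and follow $\pi$ afterward. Then $p^x$ is greedy. Its rewards before layer $t$ do not depend on $x$, and $\nu$ has mass zero. Therefore
\[
\E^p[f^{t,v}(S_t)\mid S_u=s,A_u=a]=\int Q_u^{p^x}(s,a)\,\nu(dx)
=\phi_u(s,a)^\top\int\theta_u^{p^x}\,\nu(dx).
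\]
Here we project each $\theta_u^{p^x}$ onto the span of the layer-$u$ features. This does not increase its norm. It also makes the coefficient a fixed linear function of finitely many values of $Q_u^{p^x}$, and hence measurable in $x$. The last integral has norm at most $2B$.

Now induct backward from $u=t-1$. By dynamic programming, the supremum is attained by maximizing $G_i^{t,v}$ at each layer $i$ with $u<i<t$. These functions are linear by induction. The maximizing policy is therefore greedy, and the first paragraph applies to it. The bounds on $G_u^{t,v}$ follow from those on $f^{t,v}$.
\end{proof}

The envelope dominates the expectation of $f^{t,v}$ under every policy. In particular it does so under $b$, whose values need not be linear.

\section{Certification and policy quality}\label{sec:proof}
Write $Q_t=Q_t^{\hpi}=q_{t,\theta_t}$, where $\theta_t$ is the coefficient of minimum norm, and $P_{u,t}=P^{\hpi}_{u,t}$. The vector $\theta_t$ is determined before stage $t$ begins. Call layer $t$ \emph{certified} if
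\begin{equation}\label{eq:cert}
\theta_t\in\cC_t,\qquad
\E^p\bigl[\min\{H,\Omega_{t,\theta_t-v}(S_t)\}^2\bigr]\le36C\beta_t^2
\quad\text{for all $v\in\cC_t$ and all policies $p$}.
\end{equation}

Fix a stage $h$ and condition on the blocks already used. Define $f^{t,v}$ and $G_u^{t,v}$ with $\pi=\hpi$, and put $c_{t,v}=\clip_{[-H,H]}q_{t,v}$. Let $\cF_u$ be generated by the $n$ current trajectories up to and including $(S_u,A_u)$. Each weight vector $w_j$ is $\cF_{t_j}$-measurable. Appendix~\ref{app:stat} proves the following bounds.

\begin{lemma}[Concentration at one stage]\label{lem:conc}
With conditional probability at least $1-\delta/H$, the following hold for all $\norm v_2\le4B$ and all probes.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\bigl|\norm F_n-\norm F_\mu\bigr|\le\tau C^{-\ell/2}$ whenever $F$ is one of the following: $c_{h,v}$; $(c_{t,v})_+$ or $P_{u,t}(c_{t,v})_+$ for a window $(u,t)$; or $G_h^{t,v}$ for $t>m$.
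\item We have $|\ip{w_j}{Z-\E[Z\mid\cF_{t_j}]}|\le\tau$ in each of the following cases, where $(u,t)=(t_j,t_{j+1})$ if $j<J$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
 & Z & \E[Z\mid\cF_{t_j}]\\\hline
j<J & \sum_{i=u}^{t-1}\rho_{u,i}R_i & Q_u-P_{u,t}Q_t\\
j<J & \rho_{u,t-1}\overline{c_{t,v}} & P_{u,t}c_{t,v}\\
j=J & \sum_{t\ge m}R_t+\sum_{t>m}(\overline{Q_t}-Q_t) & Q_m\\
j=J & f^{t,v}(S_t),\quad t>m & P^b_{m,t}f^{t,v}
\end{array}
\]
\end{enumerate}
\end{lemma}

The next two lemmas are stated on this event.

\subsection{The weights transport bounded linear functions}
\begin{lemma}[Transport]\label{lem:transport}
Let $(u,t)=(t_j,t_{j+1})$ be a window. If $F=q_{t,v}$ with $\norm v_2\le2B$ and $|F|\le H$ everywhere, then
\[
|\ip{w_{j+1}}F-\ip{w_j}{P_{u,t}F}|\le5\tau.
\]
\end{lemma}
\begin{proof}
By the minimax theorem, the optimal value of \eqref{eq:transport} equals
\[
\max_{x\in\cT_t}\bigl\{\ip{w_j}{\rho_{u,t-1}\overline{q_{t,x}}}-C^{(j+1)/2}\norm{(q_{t,x})_+}_n\bigr\}.
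\]
For $x\in\cT_t$, clipping changes neither $q_{t,x}$ nor $\overline{q_{t,x}}$ on the sample. Since $w_j\ge0$ and $\norm{w_j}_n\le C^{j/2}$, Lemmas~\ref{lem:conc} and~\ref{lem:cover} give
\begin{align*}
\ip{w_j}{\rho_{u,t-1}\overline{q_{t,x}}}
&\le C^{j/2}\norm{P_{u,t}(c_{t,x})_+}_n+\tau\\
&\le C^{(j+1)/2}\norm{(c_{t,x})_+}_\mu+2\tau
\le C^{(j+1)/2}\norm{(q_{t,x})_+}_n+3\tau.
\end{align*}
The computed weights thus have objective at most $4\tau$. Both $v$ and $-v$ belong to $\cT_t$, so $|\ip{w_{j+1}}F-\ip{w_j}{\rho_{u,t-1}\overline F}|\le4\tau$. Since $F=c_{t,v}$, the second row of Lemma~\ref{lem:conc}(ii) completes the proof.
\end{proof}

\subsection{Large weights do not magnify later errors}
\begin{lemma}[Probe error]\label{lem:probe}
Suppose all layers after $h$ are certified. Put $\bar\beta=\max_{t>m}\beta_t$, with $\bar\beta=0$ if $m=H$. Then every probe satisfies
\[
|Y(w_0)-\ip{w_0}{Q_h}|\le12H\sqrt C\,\bar\beta+15H\ell\tau.
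\]
\end{lemma}
\begin{proof}
In each window, combine Lemma~\ref{lem:transport} for $F=Q_t$ with the first row of Lemma~\ref{lem:conc}(ii). This gives
\[
\Bigl|\ip{w_j}{Q_u}-\Bigl\langle w_j,\sum_{i=u}^{t-1}\rho_{u,i}R_i\Bigr\rangle-\ip{w_{j+1}}{Q_t}\Bigr|\le6\tau.
\]
Sum over the windows and use the third row at layer $m$. Since $w_J\ge0$,
\begin{equation}\label{eq:decomp}
|Y(w_0)-\ip{w_0}{Q_h}|\le(6\ell+1)\tau+\sum_{t>m}\ip{w_J}{\Omega_{t,\theta_t-\widetilde\theta_t}}.
\end{equation}

Fix $t>m$, and abbreviate $f=f^{t,\widetilde\theta_t}$ and $G_u=G_u^{t,\widetilde\theta_t}$. Lemma~\ref{lem:conc} applies to these data-dependent functions because it is uniform in $v$ and $\norm{\widetilde\theta_t}_2\le3B$. As $\theta_t\in\cC_t$, step 3 ensures $\ip{w_J}{\Omega_{t,\widetilde\theta_t}}\le\ip{w_J}{\Omega_{t,\theta_t}}+\tau$. Now use \eqref{eq:f}, the fourth row of Lemma~\ref{lem:conc}(ii), and $P^b_{m,t}f\le G_m$ to obtain
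\[
\ip{w_J}{\Omega_{t,\theta_t-\widetilde\theta_t}}\le2\ip{w_J}f+\tau\le2\ip{w_J}{G_m}+3\tau.
\]

By Lemma~\ref{lem:envelope}, each $G_{t_{j+1}}$ satisfies the hypotheses of Lemma~\ref{lem:transport}. Also $P_{t_j,t_{j+1}}G_{t_{j+1}}\le G_{t_j}$ by the definition of the envelope. All weights are nonnegative and $\norm{w_0}_n\le1$, so
\[
\ip{w_J}{G_m}\le\ip{w_0}{G_h}+5\ell\tau\le\norm{G_h}_\mu+(5\ell+1)\tau.
\]
Let $p$ follow $b$ through layer $h$ and then the policy attaining $G_h$. Jensen's inequality, Lemma~\ref{lem:mixture}, and \eqref{eq:cert} give $\norm{G_h}_\mu^2\le\E^pf(S_t)^2\le36C\beta_t^2$.

Each term of the sum in \eqref{eq:decomp} is therefore at most $12\sqrt C\beta_t+(10\ell+5)\tau$. There are at most $H-1$ terms, and $6\ell+1\le10\ell+5\le15\ell$.
\end{proof}

\subsection{Proof of the upper bounds}
Suppose all layers after $h$ are certified and the event of Lemma~\ref{lem:conc} holds. Let $\Delta$ be the bound in Lemma~\ref{lem:probe}. On the sample, $Q_h=\sum_i\ip{\psi_i}{Q_h}\psi_i$, so $\norm{\widehat q-Q_h}_n\le2\sqrt d\,\Delta$. The vector $\theta_h$ is feasible in step 4. Hence
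\[
\norm{q_{h,\widehat\theta_h-\theta_h}}_n\le4\sqrt d\,\Delta+\tau
\le48H\sqrt{Cd}\,\bar\beta+61H\sqrt d\,\ell\tau.
\]
Every layer $t>m$ satisfies $t>h+k\ell$. Thus \eqref{eq:params} gives $\bar\beta\le\beta_h/\Gamma$ and $\ell\tau\le\beta_h/\Gamma$. The last display is at most $\beta_h$, which proves $\theta_h\in\cC_h$.

For $v\in\cC_h$, the difference $x=\theta_h-v$ has $\norm x_2\le4B$ and $\norm{q_{h,x}}_n\le2\beta_h$. Lemma~\ref{lem:conc}(i) yields $\norm{c_{h,x}}_\mu\le3\beta_h$. We also have $\min\{H,\Omega_{h,x}(s)\}\le2\max_a|c_{h,x}(s,a)|$. Given any policy $p$, replace its layer-$h$ action by this maximizer and apply coverage. This proves \eqref{eq:cert} at layer $h$.

By backward induction and a union bound, all layers are certified with probability at least $1-\delta$. Greediness gives
\[
\max_aQ_h(s,a)-Q_h(s,\hpi_h(s))\le\min\{H,\Omega_{h,\theta_h-\widehat\theta_h}(s)\}.
\]
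The performance difference identity for an optimal policy $\pi^*$ and \eqref{eq:cert} now imply
\[
V^*-V^{\hpi}=\sum_{h=1}^H\E^{\pi^*}\bigl[Q_h(S_h,A_h)-Q_h(S_h,\hpi_h(S_h))\bigr]\le6H\sqrt C\,\beta_1=\eps.
\]
Appendix~\ref{app:budget} verifies the sample and operation counts, which completes part~(a) of both theorems.

\section{A lower bound with state-independent action gaps}\label{sec:lower}
\subsection{A common template}
Both lower bounds start from two finite MDPs indexed by a sign $\sigma\in\{\pm1\}$. The actions are $a\in\{\pm1\}$. A state $(y,r,z)$ consists of a position $y$, a pending reward $r$, and a hidden coordinate $z\in\cZ$. We call $(y,r)$ the \emph{visible} state. Write $\sg(y)=1$ for $y\ge0$ and $\sg(y)=-1$ otherwise. Throughout, $H$ is sufficiently large.

There are fixed scales $\gamma_h\in(0,1]$. We require $|y|\le H/2$ and $r\in[0,1/2]$ at all layers, and $|y|+\gamma_H\le1/4$ at layer $H$. The reward at each layer is $r$. At layer $H$, an additional $1/2$ is paid with probability $1/2+2\sigma(y+\gamma_Ha)$. The transitions will satisfy
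\begin{equation}\label{eq:template}
\E[\sigma y_{h+1}+r_{h+1}\mid y_h,r_h,z_h,a_h]=\sigma(y_h+\gamma_ha_h)+\kappa_h
\end{equation}
at every pair, for constants $\kappa_h$. Backward induction then shows that every policy has
\begin{equation}\label{eq:Q}
Q_h^\pi(s,a)=r+\sigma(y+\gamma_ha)+\frac14+\sum_{t=h}^{H-1}\kappa_t
+\sigma\sum_{t>h}\gamma_t\,\E^\pi[A_t\mid S_h=s,A_h=a].
\end{equation}

Use the features $\phi_h(s,a)=H^{-1}(1,\ r,\ y+\gamma_ha)$, whose norm is at most one. The difference between the features of the two actions does not depend on $s$. Consequently all greedy policies, and all softmax policies, ignore the state. For any policy that ignores the state, the last sum in \eqref{eq:Q} is constant. Its value is then linear with coefficient $H(c,1,\sigma)$, and $|c|\le2H$ because $Q_h^\pi\in[0,H]$. Thus Assumption~\ref{ass:greedy} holds with $B=3H^2$.

By \eqref{eq:Q}, always playing $\sigma$ is optimal, and for any $K\le H$,
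\[
V^*-V^\pi=\sum_{h=1}^H\gamma_h\E^\pi[1-\sigma A_h]\ \ge\ \cL_\sigma(\pi):=\sum_{h=1}^K\gamma_h\E^\pi[1-\sigma A_h].
\]

\begin{lemma}[Hiding a coordinate]\label{lem:hide}
Suppose that both MDPs satisfy Assumption~\ref{ass:cover} for a behavior policy $b$, that $\sum_{h\le K}\gamma_h\le1/48$, and that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item under $b$, the two laws of the sequence of visible states, actions, and rewards have total variation distance at most $\omega$;
\item every policy that depends only on the visible state has $\cL_+(\pi)+\cL_-(\pi)\ge1/120$.
\end{enumerate}
Then for every learner using $N\le1/(2\omega)$ trajectories there is a finite instance, with the same $H,d,B,C,\cA$, on which $\Pbb\{V^*-V^{\hpi}>10^{-3}\}\ge1/50$. If $b$ depends only on the visible state, the learner may be given $b$.
\end{lemma}
\begin{proof}
Take a large integer $L$ and bijections $\chi_h:\cZ\times\{1,\ldots,L\}\to\{1,\ldots,|\cZ|L\}$. Replace the state $(y,r,z)$ by $(y,r,\chi_h(z,i))$, where the index $i$ is drawn uniformly and independently at each layer. The dynamics and the behavior policy act on the decoded state. For every choice of bijections this preserves values, realizability, and coverage. The feature map does not depend on $\sigma$ or $\chi$, and neither does $b$ if it ignores $z$.

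Draw $\sigma$ and the bijections uniformly. Run the learner, and then run its policy on one further trajectory. Condition on the event that the $N+1$ indices are distinct within every layer. This event fails with probability at most $H(N+1)^2/L$. Reveal the values of each $\chi_h$ as they are needed. Each new label is then uniform among the unused labels of its layer, whatever the hidden coordinate and the past. We may therefore draw all labels in advance, independently of $\sigma$ and of the dynamics.

Fix these labels and the learner's random seed. The learner becomes a map from $N$ visible trajectories to a policy that depends only on the visible state. By (i), its inputs under the two signs can be coupled to agree with probability at least $1/2$. By (ii), the mean of $\cL_\sigma$ is at least $\frac12\cdot\frac12\cdot\frac1{120}=\frac1{480}$.

For large $L$, the unconditional mean is at least $1/500$. The same bound then holds for some fixed $(\sigma,\chi)$. Since $0\le\cL_\sigma\le1/24$, on this instance $\Pbb\{\cL_\sigma>10^{-3}\}\ge24/1000$.
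\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}(b)}
In this construction the hidden coordinate moves the position. The action only appears to move it, because the behavior policy correlates the two.

Let $K=\lceil\sqrt H\rceil$, $\gamma_h=(1-1/K)^{h-1}/(48K)$, and $\cZ=\{\pm1\}$. Start from $y=r=0$. Define a joint law for $(z,a)$ given $y$ by
\begin{equation}\label{eq:za}
\tfrac14\bigl(1-\tfrac12a\sg(y)\bigr)\bigl(1+\tfrac12az\bigr).
\end{equation}
On arrival at $y$, the environment draws $z$ from its marginal under \eqref{eq:za}. The behavior policy draws $a$ from the conditional law given $(y,z)$. Direct calculation gives
\[
\E[z\mid y]=-\sg(y)/4,\qquad \E^b[z\mid y,a]=a/2,\qquad b(a\mid y,z)\ge1/10.
\]
At layer $h<H$, the environment draws two signs $\xi,\eta$ with probabilities
\begin{equation}\label{eq:signs}
\frac14\Bigl(1+\frac{z\xi}2+\sigma\eta\,\frac{a-2z}{12}\Bigr),
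\end{equation}
and sets $y'=y+4\gamma_h\xi$ and $r'=12\gamma_h(1+\eta)$. Since $\E\xi=z/2$ and $\E\eta=\sigma(a-2z)/12$, equation~\eqref{eq:template} holds with $\kappa_h=12\gamma_h$. The template's bounds follow from $\sum_h\gamma_h\le1/48$. In fact, every total return lies in $[0,1]$.

\paragraph{Coverage and loss.}
The process $(y_h,z_h)$ has the same law under every policy and both signs. Given the past and $\xi$, each value of $\eta$ has probability in $[1/4,3/4]$. Any two state occupancies, for any policies and signs, are therefore within a factor of three. This proves coverage with $C=30$. For a policy that depends only on the visible state, it also gives $\Pbb_+\{A_h=-1\}+\Pbb_-\{A_h=1\}\ge1/3$. Hence
\[
\cL_++\cL_-\ge\frac23\sum_{h\le K}\gamma_h\ge\frac{1-e^{-1}}{72}>\frac1{120}.
\]

\paragraph{Indistinguishability.}
Under $b$, given the visible history and the current action $a$, the hidden coordinate has mean $a/2$. Averaging \eqref{eq:signs} over $z$ gives $\frac14(1+a\xi/4)$, which does not involve $\sigma$. Only the last reward depends on the sign, so we may take $\omega=4\E(|y_H|+\gamma_H)$.

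Put $u_h=y_h/(4\gamma_h)$. Then $u_{h+1}=(u_h+\xi)/(1-1/K)$, and $\xi$ has mean $-\sg(u_h)/8$ given $u_1,\ldots,u_h$. Stop this process when $|u_h|$ first exceeds $K/64$. Before stopping, and for $K\ge23$, we have $|u_{h+1}|\le|u_h+\xi|+1/16$. If $|u_h|\ge1$, Hoeffding's lemma gives
\[
\E\bigl[e^{(|u_{h+1}|-|u_h|)/8}\mid u_1,\ldots,u_h\bigr]\le\exp\Bigl(\frac1{128}-\frac1{64}+\frac1{128}\Bigr)=1.
\]
If $|u_h|<1$, then $e^{|u_{h+1}|/8}<2$. The stopped process $e^{|u_h|/8}$ therefore has mean at most $H$, and stopping has probability at most $He^{-K/512}$. If it does not stop, then $4(|y_H|+\gamma_H)\le e^{-(H-1)/K}$. In all cases $4(|y_H|+\gamma_H)\le1$. It follows that
\[
\omega\le He^{-K/512}+e^{-(H-1)/K}=\exp(-\Omega(\sqrt H)),
\]
and Lemma~\ref{lem:hide} applies. \qed

\section{Known behavior policies and scope}
Logged probabilities would reveal $z$ in the preceding construction. Appendix~\ref{app:known} instead lets the actions move the position. A hidden counter keeps the position in the covered region by reacting when a policy deviates many times within a block of $K$ steps. Hiding this reaction requires a position range of order $K^2$. The scale can then shrink by a constant factor only once in about $K^2$ steps, so it takes about $K^3$ steps to reach $e^{-K}$. This gives the cube root.

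Our results concern exact realizability and real arithmetic, and the lower bounds are asymptotic with unoptimized constants. We have not closed the logarithmic gaps in the exponents. The hard behavior policies are neither greedy nor softmax for the given features, so the lower bounds do not apply to data collected by such policies.

\appendix

\section{Statistical guarantees for one stage}\label{app:stat}
\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We first verify the conditional means. By Lemma~\ref{lem:cover}, $b$ gives every action probability at least $1/C$ at almost every logged state. The first two rows of the table are then the importance sampling identity, and all ratios are at most $C^k$. For the third row, put $\overline{Q_{H+1}}=0$ and write
\[
Z-Q_m=\sum_{t=m}^H\bigl(R_t+\overline{Q_{t+1}}-Q_t\bigr).
\]
Each term has mean zero given $\cF_t$ by the Bellman equation for $\hpi$. The fourth row is the Markov property.

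Now fix $v$. Every $Z$ in the table satisfies $|Z|\le2H^2C^k$. Given $\cF_{t_j}$, its $n$ values are independent, and $w_j$ is fixed with $\norm{w_j}_n^2\le C^\ell$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Pbb\bigl\{|\ip{w_j}{Z-\E[Z\mid\cF_{t_j}]}|>\tau/2\bigr\}
\le2\exp\Bigl(-\frac{n\tau^2}{32H^4C^{2k+\ell}}\Bigr).
\end{equation}

Every $F$ in part (i) is determined by $v$ and the blocks already used, and $|F|\le H$. Apply the relative-entropy Chernoff bound to $F^2/H^2\in[0,1]$, together with $\operatorname{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. This gives
\[
\Pbb\bigl\{\bigl|\norm F_n-\norm F_\mu\bigr|>\lambda\bigr\}\le2e^{-n\lambda^2/H^2}.
\]
For $\lambda=\tau C^{-\ell/2}/2$, this is at most the right side of \eqref{eq:hoeffding}.

Cover the ball of radius $4B$ by a net of mesh $\tau/(8C^{k+\ell})$, with at most $(1+64BC^{k+\ell}/\tau)^d$ points. There are at most $12Hd$ events per net point. By \eqref{eq:n}, their union has probability at most $\delta/H$.

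In supremum norm, $c_{t,v}$ is $1$-Lipschitz in $v$ and $f^{t,v}$ is $2$-Lipschitz. Expectations, positive parts, and suprema over policies preserve these constants. Thus every $F$ is $2$-Lipschitz and every $Z$ is $2C^k$-Lipschitz. Passing from the net to the whole ball adds at most $\tau C^{-\ell/2}/2$ in (i) and $\tau/2$ in (ii).
\end{proof}

\section{Sample budget and computation}\label{app:budget}
Substituting \eqref{eq:params} into \eqref{eq:n}, and using $k,\ell\le H$, gives
\[
N\le C^{2k+\ell}\,(2CHd)^{O(1+H/(k\ell))}\,\eps^{-2}\log\frac{2B}{\eps\delta}.
\]
The two choices in \eqref{eq:kl} yield the stated sample bounds.

The algorithm solves $O(dH^2)$ convex programs, each in at most $n$ variables. Each domain has an explicit membership test and contains a known Euclidean ball:
\begin{itemize}
\item the weight domain contains the ball of radius $1/2$ about $(1/2,\ldots,1/2)$;
\item $\cC_t$ contains the ball of radius $\min\{1,\beta_t\}$ about $\widehat\theta_t$;
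\item $\cT_t$ and the domain in step 4 contain the unit ball.
\end{itemize}
The logarithms of all outer radii, reciprocal inner radii, Lipschitz constants, and $1/\tau$ are polynomial in $N$.

A convex function that can be evaluated approximately can be minimized over such a domain by the ellipsoid method. The number of evaluations and operations is polynomial in the dimension and in these logarithms~\cite[Chapter~4]{gls}. A nearly feasible output is made feasible by moving it slightly toward the center of the inner ball.

The objectives in steps 3 and 4 are evaluated directly, with actions enumerated in step 3. Evaluating \eqref{eq:transport} is a linear maximization over $\cT_t$, to which the same method applies. The total work is therefore $\operatorname{poly}(N,|\cA|)$.

\section{The lower bound for a known behavior policy}\label{app:known}
\subsection{Construction}
We use the template of Section~\ref{sec:lower} with
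\[
K=\lfloor H^{1/3}\rfloor,\quad U=K^2,\quad p=\frac1{2U},\quad \lambda=(1-p)^{-2},\quad \alpha=\frac1{288},\quad
\gamma_h=\frac{(1-p)^{h-1}}{100K}.
\]
The position at layer $h$ is $y=\gamma_hu/8$ for an integer $|u|\le U$. The hidden coordinate is a counter in $\cZ=\{-K,\ldots,K\}$, with addition modulo $2K+1$. Steps are grouped into consecutive blocks of length $K$.

An action is a \emph{push} if $a=\sg(u)$. The behavior policy pushes with probability $1/8$ at every state, so it depends only on the visible state.

Let $\nu(u)\propto e^{-\alpha|u|/K}$ be a probability law on $\{-U,\ldots,U\}$. A \emph{restart} draws $u\sim\nu$ and an independent uniform $z$. The initial state is a restart, with $r=0$. At layer $h<H$, the transition from $(u,r,z)$ under action $a$ is as follows.

\begin{enumerate}[leftmargin=*]
\item Let $z^+=z+\mathbf 1\{a\text{ is a push}\}$ in $\cZ$. Set $e=\sg(z^+)$ if $K$ divides $h$ and $|z^+|>K/4$. Otherwise set $e=0$.

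\item For a sign $\xi$, define
\[
v(\xi)=u+8a-24K|e|\,\xi\sg(u+8a),\qquad \bar v(\xi)=\clip_{[-U,U]}(\lambda v(\xi)).
\]
Define the shortfall
\[
D=u+8a-\lambda^{-1}\sum_{\xi=\pm1}\tfrac12\bigl(1+\tfrac12e\xi\bigr)\bar v(\xi).
\]

\item Draw two signs $\xi,\eta$ with probabilities
\begin{equation}\label{eq:signs2}
\frac14\Bigl(1+\frac{e\xi}2+\sigma\eta\,\frac D{200K}\Bigr),
\end{equation}
and set $r'=25K\gamma_h(1+\eta)$.

\item Independently with probability $p$, draw $(u',z')$ by a restart. Otherwise obtain $u'$ by unbiased random rounding of $\bar v(\xi)$ to an adjacent integer. In the latter case, set $z'=0$ if $K$ divides $h$, and $z'=z^+$ if it does not.
\end{enumerate}

We have $U(1-\lambda^{-1})\le1$ and $|v(\xi)|\le U+8+24K$. Thus $|v(\xi)-\lambda^{-1}\bar v(\xi)|\le24K+9$, and $|D|\le36K+9\le45K$. It follows that \eqref{eq:signs2} is a probability law under which each value of $\eta$ has probability at least $1/3$. For large $K$, clipping is inactive when $|u|<U/2$, so
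\begin{equation}\label{eq:D}
D=12Ke\sg(u+8a)\qquad\text{if }|u|<U/2.
\end{equation}

Since $\nu$ has mean zero,
\[
\E y'=\frac{\gamma_h}8(1-p)^2\,\E\bar v(\xi)=\frac{\gamma_h}8(u+8a-D),\qquad
\E r'=25K\gamma_h+\frac{\sigma\gamma_hD}8.
\]
Hence \eqref{eq:template} holds with $\kappa_h=25K\gamma_h$. We also have $r'\le1/2$, $|y|\le K$, $\sum_{h\le K}\gamma_h\le1/100$, and
\begin{equation}\label{eq:terminal}
4(|y_H|+\gamma_H)\le Ke^{-p(H-1)}\le Ke^{-K/4}.
\end{equation}
All requirements of the template are met for large $H$.

\subsection{Every policy is covered}
\begin{lemma}[Confinement]\label{lem:confine}
There is a universal constant $c_2$ such that, for both signs, every policy, every layer, and every integer $|u|\le U$,
\[
\Pbb\{u_h=u\}\le c_2(2U+1)\nu(u),\qquad
\Pbb\{|u_h|\ge U/2\}\le c_2(2U+1)e^{-\alpha K/2}.
\]
\end{lemma}
\begin{proof}
We have $|\bar v(\xi)|\le|v(\xi)|+U(1-\lambda^{-1})$. A step without a restart therefore satisfies $|u'|\le|v(\xi)|+2$. The quantity $|u+8a|+2$ equals $|u|+10$ for a push, and is at most $\max\{|u|-6,10\}$ otherwise.

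Consider a complete block without a restart that begins at position $u_{\rm in}$ with counter zero, and contains $i$ pushes. Induction over its steps shows that, at the last step,
\[
|u+8a|+2\le\max\{|u_{\rm in}|-6K+16i,\ 10K\}.
\]
If $i\le K/4$, then $e=0$. Otherwise $e=1$ and $|v(\xi)|\le\max\{|u+8a|-24K\xi,\ 24K\}$. In both cases the position after the block satisfies
\[
|u_{\rm out}|\le\max\{|u_{\rm in}|+KT,\ 34K\},\qquad
T=\begin{cases}-2,&i\le K/4,\\10-24\xi,&i>K/4.\end{cases}
\]

Given the history through the last action, $T$ has mean $-2$ and lies in an interval of length $48$. By Hoeffding's lemma, the conditional mean of $e^{\alpha T}$ is at most $e^{-2\alpha+288\alpha^2}=e^{-\alpha}$. For $\Phi(u)=e^{\alpha|u|/K}$, this gives
\begin{equation}\label{eq:drift}
\E\Phi(u_{\rm out})\le e^{-\alpha}\,\E\Phi(u_{\rm in})+e^{34\alpha}.
\end{equation}
Whatever the counter, the steps of a single block that do not restart can increase $|u|$ by at most $34K$ in total.

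Condition on the restart times, which are independent of all other random draws. Start from the last restart at or before layer $h$. Apply the $34K$ bound to the rest of its block, then \eqref{eq:drift} to each subsequent complete block, and then the $34K$ bound to the final partial block. Since $\E_\nu\Phi\ge1$,
\[
\E\Phi(u_h)\le e^{68\alpha}\Bigl(\E_\nu\Phi+\frac1{1-e^{-\alpha}}\Bigr)\le c_2\,\E_\nu\Phi=c_2(2U+1)\nu(0).
\]
Both claims follow from Markov's inequality and $\nu(u)=\nu(0)/\Phi(u)$.
\end{proof}

At layer $1$, occupancy ratios are at most $8$. At each later layer, restarts alone give
\[
\mu_h(u,r,z,a)\ge p\,\nu(u)\cdot\frac1{2K+1}\cdot\frac13\cdot\frac18
\]
for both possible values of $r$. By Lemma~\ref{lem:confine}, every occupancy ratio is $O(U^2K)=O(H^{5/3})$. Assumption~\ref{ass:cover} therefore holds with $C=H^2$ for large $H$.

\subsection{The logged trajectories do not reveal the sign}
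Give the observer, in addition to the visible trajectory, the restart times and the pair $(|e|,\xi)$ at each step. This can only increase the total variation distance. Call a step \emph{safe} if $|u|<U/2$ and the current block contains at most $K/4$ pushes up to and including that step. We claim that under $b$, at a safe step $h<H$, the conditional law of the next observation does not depend on $\sigma$.

Suppose first that the step is not the last of its block, or that no state of the block was drawn by a restart. Then $e=0$, and $D=0$ by \eqref{eq:D}. The law \eqref{eq:signs2} does not involve $\sigma$.

In the remaining case, the latest restart in the block made the counter uniform. Neither $b$ nor any observation since then has depended on the counter. Each push only shifts it cyclically, so $z^+$ is still uniform given the observed history. The values $e=1$ and $e=-1$ are thus equally likely. By \eqref{eq:D}, both nonconstant terms of \eqref{eq:signs2} are odd in $e$. Hence $(\xi,\eta)$ is uniform given $|e|$, and the law of $|e|$ does not involve $\sigma$.

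In both cases, the next visible state is determined by $(u,a,|e|,\xi,\eta)$ and by fresh randomness whose law does not involve $\sigma$. This proves the claim.

The two observed processes can therefore be coupled to agree until an unsafe step or the last reward. Under $b$, pushes are independent with probability $1/8$. By Hoeffding's inequality, a block has more than $K/4$ of them with probability at most $e^{-K/32}$. Together with Lemma~\ref{lem:confine} and \eqref{eq:terminal}, this verifies condition (i) of Lemma~\ref{lem:hide} with
\[
\omega=H\bigl[c_2(2U+1)e^{-\alpha K/2}+e^{-K/32}\bigr]+Ke^{-K/4}=\exp(-\Omega(H^{1/3})).
\]

Finally, fix a policy that depends only on the visible state. At steps $h<K$ we have $e=0$, so by \eqref{eq:D} the two transition kernels agree unless $|u|\ge U/2$. By Lemma~\ref{lem:confine}, the two laws of $(A_1,\ldots,A_K)$ differ by $o(1)$ in total variation, uniformly over the policy. Consequently, for large $H$,
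\[
\cL_++\cL_-=\sum_{h\le K}\gamma_h\bigl(2-\E_+A_h+\E_-A_h\bigr)\ge\frac{2-o(1)}{100}>\frac1{120}.
\]
Lemma~\ref{lem:hide} now proves the lower bound in Theorem~\ref{thm:known}. \qed

\end{document}
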